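# Direct Optimization of Ranking Metrics Is Exponentially Stronger Than Every Convex Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct optimization of ranking metrics is motivated by the belief that convex surrogates lose something essential. We prove this for surrogates with arbitrary parametrization and arbitrary decoding. We give a linear ranking problem with $m+1$ features and label noise rate $\eta$ on which gradient ascent on the Gaussian-smoothed metric reaches the global optimum, to any fixed accuracy, in polynomial time. In contrast, if every $\zeta$-approximate minimizer of a $[0,1]$-valued convex loss in dimension $d$ decodes to a ranker of non-trivial quality, then $d/\zeta\ge m^{-1}\exp(\Omega(\sqrt{\eta m}))$. The exponent is tight for all $\eta\le 1/4$, so the obstruction is caused by the noise. Noisy gradient descent on smooth convex losses fails as well, in every dimension. The same method gives a superpolynomial lower bound for halfspaces with random classification noise, which are learnable in polynomial time. All lower bounds are unconditional.

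## 1. Introduction

Ranking metrics such as NDCG, ERR and MRR depend on the scores of a model only through their order, so they cannot be optimized by gradient methods as they stand. There are two standard remedies. One can minimize a convex surrogate, which is easy but changes the objective. Or one can smooth the metric and optimize it directly, which keeps the objective but gives up convexity.

Ustimenko & Prokhorenkova (2020) take the second route with StochasticRank. They argue that convex upper bounds cannot optimize the true metric, and they show that a Langevin method on the smoothed metric converges globally in the limit. This leaves open the question behind the whole approach:

> Can direct optimization efficiently solve a ranking problem that no convex formulation can solve efficiently?

The difficulty is the freedom available to a convex formulation. A counterexample to one loss can be answered by changing the loss, adding features, lifting the problem to a larger space, or rounding the solution differently. Statistical query lower bounds cover all these options, but they apply to gradient methods on the smoothed metric too.

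We answer the question affirmatively. We allow any bounded convex loss on any convex set, followed by any decoder, and impose no computational restriction on either. We charge only for the dimension $d$ and for the accuracy $\zeta$ to which the convex problem must be solved. Our results are as follows.

- **An exponential separation.** On an explicit family of linear ranking problems, direct optimization converges globally in polynomial time from every starting point. The best convex surrogate has $d/\zeta=\exp(\Theta(\sqrt{\eta m}))$, up to polynomial factors (Theorem 3).
- **Failure of the convex algorithm itself.** On the same family, Langevin gradient descent with a stable step size fails on every smooth convex loss, whatever the dimension (Corollary 1).
- **A separation for a classical problem.** Halfspaces on $\{0,1\}^m$ with random classification noise require $d/\zeta\ge\exp(\Omega(\log^2m/(\log\log m)^3))$ (Theorem 4).

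The lower bounds have a common cause. Label noise gives every label some probability, so the curvature of a convex risk is determined, up to a constant factor, before any label is seen. The risk can therefore be minimized in $O(\log(1/\zeta))$ rounds of access to the data. A convex surrogate consequently fails on problems where each discovery is needed to make the next one. Gradient ascent on a non-convex objective can follow such a chain.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 contains the general lower bounds. We apply them to ranking in Section 5 and to halfspaces in Section 6. Section 7 discusses limitations. Proofs are in the appendix.

## 2. Related Work

**Calibration.** Score-based convex losses can be consistent for NDCG (Ravikumar et al., 2011), but not for ERR or average precision (Calauzènes et al., 2012). For general surrogates, Ramaswamy & Agarwal (2016) and Finocchiaro et al. (2021) bound the dimension needed for exact calibration, and Zhang (2026) obtains an exponential bound for the Jaccard measure. Such bounds do not exclude a surrogate with a small positive error. Osokin et al. (2017) stress that a calibration function is useful only if it is not exponentially small. This is our reason for charging for $\zeta$.

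**Convex losses under noise.** Long & Servedio (2010) show that random classification noise defeats convex potential boosters. Further lower bounds for convex functions of the margin are due to Ben-David et al. (2012) and Diakonikolas et al. (2019, 2020). The last of these papers also shows that non-convex SGD does better. Mansour et al. (2023) trace the Long–Servedio example to the linear model class. Our bounds hold for every model class that gives a convex problem of moderate dimension.

**General convex reductions.** Our definition of a surrogate is essentially the reduction to stochastic convex optimization of Chornomaz et al. (2024). They bound its dimension below in terms of the VC and dual VC dimensions, which are linear in $m$ for halfspaces. Feldman et al. (2017) rule out convex relaxations of problems that are hard for statistical queries. Our problems are easy for statistical queries.

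**Fixed features.** Gradient methods have been separated from linear predictors on fixed features (Malach et al., 2021; Barzilai, 2026). General convex surrogates are a much larger class. We know of no earlier superpolynomial separation between this class and a gradient method at constant error.

**Techniques.** We use mirror descent under relative smoothness and relative strong convexity (Bauschke et al., 2017; Lu et al., 2018). Using the risk under another distribution as the mirror map is known as statistical preconditioning (Hendrikx et al., 2020). Daniely & Feldman (2019) relate non-adaptive access to labels to margin complexity. Our hard instances draw on staircase functions (Abbe et al., 2021), periodic labels (Song et al., 2021), and the interpolation of parity on the middle layers of the cube (Aspnes et al., 1994; Daniely, 2016). Packing nearly orthogonal directions into a convex loss follows Feldman (2016).

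## 3. Problem Formalization

### 3.1. Ranking Quality

A *query* is a pair $\xi=(\Phi,r)$. The rows of $\Phi$ are the feature vectors of $n$ documents, and $r\in\{0,1\}^n$ holds their relevance labels. A *ranker* $\rho$ is any map from $\Phi$ to an ordering of the documents. A linear ranker sorts them by decreasing scores $\Phi\theta$. All maps are assumed measurable.

Fix a cutoff $k\le n$. The metric $M$ equals $1/i$ if the first relevant document is at position $i\le k$, and $0$ otherwise. This is ERR@$k$ for binary labels. It equals MRR for $k=n$ and NDCG@1 for $k=1$. The *quality* of $\rho$ under a distribution $\mathcal D$ is
$$Q_{\mathcal D}(\rho)=\mathbb E_{\xi\sim\mathcal D}M(\rho(\Phi),r).$$

### 3.2. Convex Surrogates

**Definition 1.** A *convex surrogate of dimension* $d\ge1$ consists of a convex set $\mathcal U\subset\mathbb R^d$, a loss $\psi(u,\xi)\in[0,1]$ that is convex in $u\in\mathcal U$, and a map $\mathrm{dec}$ from $\mathcal U$ to rankers. Its risk is $R_{\mathcal D}(u)=\mathbb E_{\mathcal D}\psi(u,\xi)$. The surrogate has *gap* $\zeta\in(0,1]$ *at level* $v$ on a family of distributions if, for every member $\mathcal D$ and every $u\in\mathcal U$,
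$$R_{\mathcal D}(u)\le\inf_{\mathcal U}R_{\mathcal D}+\zeta\quad\Longrightarrow\quad Q_{\mathcal D}(\mathrm{dec}(u))\ge v .$$

The surrogate may be tailored to the family. The vector $u$ need not represent scores, and the decoded ranker need not be linear. Any inequality that bounds ranking regret by excess surrogate risk supplies a gap. A loss with range $[0,B]$ is covered by replacing $\zeta$ with $\zeta/B$.

Unbounded losses are covered too, if they tolerate a tiny amount of contamination.

**Statement 1.** *Suppose that the set of possible queries is finite. Let $\psi\ge0$ be convex in $u$, with $\psi(u^\circ,\cdot)\le1$ for some $u^\circ$, and let $\tau\in(0,1)$. Suppose that $\psi$ has gap $\zeta$ at level $v$ on all mixtures $(1-\tau)\mathcal D+\tau\mathcal D'$, with $\mathcal D$ in a given family and $\mathcal D'$ arbitrary. Then some $[0,1]$-valued convex surrogate of the same dimension has gap $\tau\zeta$ at level $v-\tau$ on that family.*

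The proof is in Appendix A.

## 4. Convex Optimization under Label Noise

### 4.1. Noisy Staircases

Consider distributions $\mathcal D_s$ indexed by a secret $s=(s_1,\dots,s_T)$, drawn uniformly from a product of finite sets. We write $Q_s$ and $R_s$ for quality and risk under $\mathcal D_s$, and $s_{\le j}=(s_1,\dots,s_j)$. Let $P$ be a reference distribution. Inner products and norms of functions are taken in $L^2(P)$.

**Definition 2.** The family is a *noisy staircase* with parameters $(a,b,\ell,\delta)$, where $0<a\le1\le b$ and $\delta>0$, if it has two properties.

- **Bounded density.** The densities $f_s=d\mathcal D_s/dP$ take values in $[a,b]$.
- **Limited look-ahead.** For each $0\le j\le T-\ell$, there are functions $f_s^j\in L^2(P)$, depending on $s$ only through $s_{\le j+\ell}$, such that for every value of $s_{\le j}$ and every $\varphi\in L^2(P)$,
$$\mathbb E\big[\langle\varphi,f_s-f_s^j\rangle^2\,\big|\,s_{\le j}\big]\le\delta^2\|\varphi\|^2. \tag{1}$$

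Label noise provides the lower bound $a$. Condition (1) says that a statistic designed with knowledge of $j$ coordinates of the secret reveals almost nothing beyond the next $\ell$.

Put $\kappa=b/a$. Let $\mu_j$ be the supremum of $\mathbb E_sQ_s(\rho_s)$ over rankers $\rho_s$ that depend only on $s_{\le j}$.

### 4.2. Approximate Minimizers

**Theorem 1.** *Let a convex surrogate of dimension $d$ have gap $\zeta$ at level $v$ on a noisy staircase. Then for every integer $t\ge1$ with $t\ell\le T$,*
$$(v-\mu_{t\ell})\,\zeta\le b\,e^{-t/\kappa}+4\sqrt{\kappa d\delta}.$$

The proof (Appendix B.1) runs mirror descent, with the risk under $P$ as the mirror map. After $t$ steps the excess risk is exponentially small in $t$, although only $t\ell$ coordinates of the secret have been used.

### 4.3. Langevin Dynamics

Theorem 1 produces a bad approximate minimizer. One could hope that an actual optimizer avoids such points. We therefore also consider the parametric form of the update in StochasticRank, with shrinkage and Gaussian noise, applied to a convex risk:
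$$u_{i+1}=(1-\gamma)u_i-\alpha\nabla R_s(u_i)+\nu Z_i . \tag{2}$$
Here $u_0$ is fixed, $\gamma\in[0,1/2]$, $\alpha,\nu>0$, and the $Z_i$ are independent standard Gaussian vectors.

**Theorem 2.** *Let $\psi(\cdot,\xi):\mathbb R^d\to\mathbb R$ be convex and $G$-Lipschitz, with $L$-Lipschitz gradient, and let $\alpha L\le a/(16b^2)$. On a noisy staircase, for every decoder, every $N\ge1$ and every integer $t\ge1$ with $t\ell\le T$,*
$$\mathbb E\,Q_s(\mathrm{dec}(u_N))\le\mu_{t\ell}+\frac{\alpha G}{\nu}N^{3/2}\Big(e^{-t/(4\kappa)}+4\kappa\sqrt\delta\Big).$$

Here the loss need not be bounded, and the bound does not depend on $d$. The proof is in Appendix B.2.

## 5. Exponential Separation

### 5.1. Data Distribution

Fix an integer $q\ge3$, a noise rate $\eta\in[0,1/4]$ and a secret $s\in\{0,1\}^m$. Draw, independently, $J$ uniform on $\{1,\dots,m\}$, standard Gaussians $g_0,\dots,g_m$, and $U$ uniform on $[0,1]$. Set
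$$x=q\,(g_1,\dots,g_J,0,\dots,0)\in\mathbb R^m,\qquad z=q\sqrt m\,g_0+U .$$

A query has $n=2m+1$ documents, indexed by $p\in\{-m,\dots,m\}$. Document $p$ has features $(px,\;pz-p^2/2)$. With $\theta=(w,1)$ its score is $p\,a_w-p^2/2$, where $a_w=\langle w,x\rangle+z$. So this linear ranker sorts the documents by distance from $a_w$. We denote its quality by $Q_s(w)$. Ties have probability zero.

Let $y_s\in\mathbb Z_q$ be the integer nearest to $a_s$, reduced modulo $q$. The observed class $y$ equals $y_s$ with probability $1-\eta$, and is uniform on $\mathbb Z_q$ otherwise. Document $p$ is relevant if and only if $p\equiv y\pmod q$. This defines $\mathcal D_s$.

If the class is uniform, the top $i$ documents contain a relevant one with probability at most $\min(i/q,1)$. Hence no ranker, linear or not, has quality above
$$Q^*=1-\eta+\eta H_{\min(k,q)}/q,$$
where $H_i$ is the $i$-th harmonic number.

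### 5.2. Direct Optimization

As in SoftRank (Taylor et al., 2008) and StochasticRank, we smooth the metric by adding a Gaussian vector $Z\sim\mathcal N(0,I_n)$ to the scores:
$$F_s(w)=\mathbb E\,M\big(\mathrm{sort}(\Phi\theta+\sigma Z),r\big),\qquad\theta=(w,1),\quad\sigma=m^{-6}.$$
Let $L_0=\sigma^{-2}\mathbb E\|\Phi\|_F^2$, which is polynomial in $m$. From any $w_0\in[0,1]^m$, run $N=\lceil L_0m^4\rceil$ steps of projected gradient ascent,
$$w_{i+1}=\Pi_{[0,1]^m}\big(w_i+\hat g_i/L_0\big),\qquad\mathbb E\|\hat g_i-\nabla F_s(w_i)\|^2\le m^{-4}, \tag{3}$$
and return one of $w_1,\dots,w_N$ uniformly at random.

Any estimate with this accuracy is allowed. One choice is the exact gradient plus small Gaussian noise, as in (2). Another is the average of the first $m$ coordinates of $\sigma^{-1}M\,\Phi^\top Z$ over $\lceil L_0m^4\rceil$ fresh queries. With the second choice, the method uses polynomial time and a polynomial training set.

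### 5.3. Main Result

**Theorem 3.** *For every $\epsilon\in(0,1/4)$ there are $q$ and $c,C>0$ such that the following holds for all sufficiently large $m$, all $\eta\in[0,1/4]$ and all cutoffs $k$.*

1. *For every $s$, method (3) returns $w$ with $Q_s(w)\ge Q^*-\epsilon$, with probability at least $1-Cm^{-1/2}$.*
2. *Every convex surrogate with gap $\zeta$ at level $\epsilon$ on $\{\mathcal D_s\}$ satisfies*
$$d/\zeta\ge m^{-1}e^{c\sqrt{\eta m}}.$$
3. *Some convex surrogate has gap $\zeta$ at level $Q^*-\epsilon$ on $\{\mathcal D_s\}$, with*
$$d/\zeta\le m^Ce^{C\sqrt{\eta m}}.$$

For example, with one percent of noise, direct optimization reaches MRR $0.98$, while no surrogate with polynomial $d/\zeta$ can guarantee MRR $0.01$. Without noise, part 3 gives a surrogate with polynomial $d/\zeta$.

**Corollary 1.** *Fix $\epsilon$ and $q$ as in Theorem 3, and fix $\eta\in(0,1/4]$. Let $\psi$ be as in Theorem 2, with $\alpha L\le\eta/(16q^2)$. If $N$ steps of (2) give expected quality at least $\epsilon$ for every $s$, then $(\alpha G/\nu)N^{3/2}\ge e^{\Omega(\sqrt m)}$.*

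Two lemmas drive these results. The first says that the secret can be discovered only gradually.

**Lemma 1.** *For $\eta>0$ and $1\le\ell\le m$, the family $\{\mathcal D_s\}$ is a noisy staircase with $a=\eta$, $b=q$ and $\delta=\sqrt q\,e^{-\ell/4}$. For $j\le m-\ell$,*
$$\mu_j\le H_q/q+(j+\ell)/m+\delta .$$

The second says that the smoothed metric has no bad stationary points.

**Lemma 2.** *For fixed $q$ and $\epsilon\in(0,1/4)$ there is $c_1>0$ such that, for large $m$, all $s$ and all $w\in[0,1]^m$,*
$$Q_s(w)\ge Q^*-\epsilon\qquad\text{or}\qquad\langle\nabla F_s(w),s-w\rangle\ge c_1/m .$$

Appendix C contains the proofs for this section.

## 6. Halfspaces with Random Classification Noise

The family above was built for the purpose. The same obstruction appears in a standard problem.

Draw $\phi$ from an arbitrary distribution on $\{0,1\}^m$, and let $\theta$ satisfy $\langle\theta,\phi\rangle\ne0$ on its support. The label $y$ is $\mathrm{sign}\langle\theta,\phi\rangle$, flipped independently with probability $\eta$. This is a ranking problem with two documents, $\phi$ and $-\phi$, where $y$ tells which one is relevant. For $k=1$, quality is classification accuracy. The optimal accuracy $1-\eta$ can be approached in polynomial time (Blum et al., 1998).

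**Theorem 4.** *Fix $\eta\in(0,1/2)$ and $\epsilon>0$. There is $c>0$ such that, for large $m$, every convex surrogate with gap $\zeta$ at level $1/2+\epsilon$ on these distributions satisfies*
$$d/\zeta\ge\exp\!\Big(c\,\frac{\log^2m}{(\log\log m)^3}\Big).$$

The proof is in Appendix D. By Statement 1, a bound of the same form holds for unbounded losses that tolerate a contamination rate $\tau=m^{-\omega(1)}$, namely the inverse square root of the right-hand side.

## 7. Conclusion

Under label noise, direct optimization of a ranking metric can be exponentially more efficient than every convex surrogate. A noisy convex risk carries only a few rounds of adaptive reasoning about the data, whereas a smoothed metric can carry polynomially many.

The results have three limits. First, Theorem 1 says nothing about minimization to exponentially small error. Second, our lower bounds concern a single convex objective, so they do not cover methods such as LambdaMART that rebuild the objective at each iteration. Third, the positive result is for a linear model on a specific family, and not for boosted trees on arbitrary data. We leave open whether the bound in Theorem 4 can be made exponential.

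# Appendix

**Table 1.** Notation. Symbols introduced within a proof are local to it.

| Variable | Description |
|---|---|
| $Q_s$, $R_s$, $F_s$ | Quality, surrogate risk, smoothed quality |
| $d$, $\zeta$, $v$ | Dimension, gap and level of a surrogate |
| $P$, $f_s$ | Reference distribution, density of $\mathcal D_s$ |
| $a$, $b$, $\kappa$ | Density bounds and their ratio |
| $\ell$, $\delta$ | Look-ahead length and error |
| $\mu_j$ | Best average quality given $s_{\le j}$ |
| $\eta$ | Label noise rate |

## A. Proof of Statement 1

Let $\Psi(u)=\max_\xi\psi(u,\xi)$ and $R^+=(1-\tau)R_{\mathcal D}+\tau\Psi$. On the convex set $\mathcal U'=\{\Psi\le1/\tau\}$, use the loss $\tau\big((1-\tau)\psi+\tau\Psi\big)$ and the original decoder. This loss is convex, takes values in $[0,1]$, and has risk $\tau R^+$. Since $R^+(u^\circ)\le1$ and $R^+>1$ outside $\mathcal U'$, the infima of $R^+$ over $\mathcal U$ and $\mathcal U'$ agree.

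For finitely many convex functions on a convex set, the infimum of their maximum equals the infimum of some convex combination of them (the Fan–Glicksberg–Hoffman theorem). So there is $\mathcal D'$ such that the risk $R'$ of $\psi$ under $(1-\tau)\mathcal D+\tau\mathcal D'$ satisfies $R'\le R^+$ and $\inf R'=\inf R^+$.

A $\tau\zeta$-minimizer of $\tau R^+$ is therefore a $\zeta$-minimizer of $R'$. Its decoded quality is at least $v$ under the mixture, and hence at least $v-\tau$ under $\mathcal D$. ∎

## B. Convex Optimization under Label Noise

For a differentiable convex function $h$, let $B_h(u,u')=h(u)-h(u')-\langle\nabla h(u'),u-u'\rangle$. This is nonnegative and linear in $h$. Consequently, if $h$ and $R$ are the risks of the same differentiable convex loss under $P$ and $\mathcal D_s$, then
$$a\,B_h\le B_R\le b\,B_h . \tag{4}$$
We also use the identity
$$\langle\nabla h(u')-\nabla h(u''),u'-u\rangle=B_h(u,u')+B_h(u',u'')-B_h(u,u''). \tag{5}$$

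### B.1. Proof of Theorem 1

Put $\lambda=2\sqrt{\kappa d\delta}$. If $\lambda\ge1$ the claim is trivial, so assume $\lambda<1$.

**Smoothing.** Fix $\iota>0$. For each of the finitely many $s$, choose an $\iota$-minimizer of $R_s$, and let $K$ be the convex hull of these points. By John's theorem, there are coordinates on the affine hull of $K$ in which $K$ contains the unit ball and lies in the ball of radius $d$, both centered at the origin.

Let $V$ have mean zero and a smooth density supported in the ball of radius $1/2$. Define
$$\tilde\psi(u,\xi)=\mathbb E_V\,\psi\big((1-\lambda)u+\lambda V,\xi\big).$$
This function is smooth and convex near $K$, with values in $[0,1]$. For $u\in K$, the ball of radius $\lambda/2$ around $(1-\lambda)u+\lambda V$ lies in $K$. Hence $\|\nabla\tilde\psi\|\le2/\lambda$ on $K$.

Let $h$ and $R$ be the risks of $\tilde\psi$ under $P$ and $\mathcal D_s$. By convexity,
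$$R_s((1-\lambda)u)\le R(u)\le R_s(u)+\lambda . \tag{6}$$

**Iteration.** Let $u_0$ minimize $h$ on $K$. With a fixed rule for ties, set
$$g_i=\mathbb E_P\big[f_s^{i\ell}\,\nabla\tilde\psi(u_i,\cdot)\big],\qquad u_{i+1}\in\arg\min_{u\in K}\ \langle g_i,u\rangle+b\,B_h(u,u_i).$$
By induction, $u_i$ depends only on $s_{\le i\ell}$. Let $e_i=\nabla R(u_i)-g_i$. Applying (1) to each coordinate of $\nabla\tilde\psi(u_i,\cdot)$ gives $\mathbb E\|e_i\|\le2\delta/\lambda$.

**Contraction.** Let $u^*$ minimize $R$ on $K$, and put $\Delta_i=B_h(u^*,u_i)$. Optimality of $u_0$ gives $\Delta_0\le h(u^*)-h(u_0)\le1$. Optimality of $u_{i+1}$ and (5) give
$$\langle g_i,u_{i+1}-u^*\rangle\le b\big(\Delta_i-\Delta_{i+1}-B_h(u_{i+1},u_i)\big).$$
Together with (4), this yields
$$\begin{aligned}
0\le R(u_{i+1})-R(u^*)&=\langle\nabla R(u_i),u_{i+1}-u^*\rangle+B_R(u_{i+1},u_i)-B_R(u^*,u_i)\\
&\le(b-a)\Delta_i-b\Delta_{i+1}+2d\|e_i\| .
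\end{aligned}$$
Thus $\mathbb E\Delta_i\le(1-1/\kappa)^i+4d\delta/(a\lambda)$. Substituting this back for $i=t-1$, we get
$$\mathbb E[R(u_t)-R(u^*)]\le be^{-t/\kappa}+4\kappa d\delta/\lambda=be^{-t/\kappa}+\lambda .$$

**Decoding.** By (6), the point $\bar u=(1-\lambda)u_t$ has expected excess risk at most $X=be^{-t/\kappa}+2\lambda+\iota$ in the original problem. By Markov's inequality it is a $\zeta$-minimizer with probability at least $1-X/\zeta$. Since $\bar u$ depends only on $s_{\le t\ell}$,
$$\mu_{t\ell}\ge\mathbb E\,Q_s(\mathrm{dec}(\bar u))\ge v-X/\zeta .$$
Letting $\iota\to0$ completes the proof. ∎

### B.2. Proof of Theorem 2

Rescale $u$ by $\alpha G$ and $\psi$ by $\alpha G^2$, and subtract $\psi(u_0,\xi)$. We may then assume $\alpha=G=1$ and $L\le a/(16b^2)$, with $\nu$ replaced by $\nu/(\alpha G)$. Let $h$ and $R$ be the risks under $P$ and $\mathcal D_s$.

**Approximate trajectories.** We approximate the whole trajectory $t$ times, always with the same noise. Each approximation starts at $u_0$. The initial one is $w^0_{i+1}=(1-\gamma)w^0_i+\nu Z_i$. Given $w^j$, set
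$$w^{j+1}_{i+1}=(1-\gamma)w^{j+1}_i-\big[b\nabla h(w^{j+1}_i)-b\nabla h(w^j_i)+g^j_i\big]+\nu Z_i,$$
where $g_i^j$ is the projection of $\mathbb E_P[f_s^{j\ell}\nabla\psi(w^j_i,\cdot)]$ onto the unit ball.

For fixed noise, the trajectory $w^j$ depends only on $s_{\le j\ell}$. By (1), the error $e_i=g_i^j-\nabla R(w_i^j)$ satisfies $\mathbb E\|e_i\|\le\delta$.

**One step.** Fix $j$ and $i<N$. Abbreviate $u=u_i$, $w=w_i^j$, $w'=w_i^{j+1}$ and $x_i=w'-u$. Then
$$x_{i+1}=(1-\gamma)x_i-W-e_i,\qquad W=b\nabla h(w')-b\nabla h(w)+\nabla R(w)-\nabla R(u).$$
Since $\|W+e_i\|\le4b$, we have $\|x_{i+1}\|\le4bN$. Expanding and using (4) and (5),
$$\begin{aligned}
\langle W,x_i\rangle&=b\big[B_h(u,w')+B_h(w',w)-B_h(u,w)\big]+B_R(w',u)+B_R(u,w)-B_R(w',w)\\
&\ge b\,B_h(u,w')-(b-a)B_h(u,w).
\end{aligned}$$

Next we bound $\|W\|$. A convex function $\varphi$ with $L'$-Lipschitz gradient satisfies $\|\nabla\varphi(u)-\nabla\varphi(w)\|^2\le2L'B_\varphi(u,w)$. The function $H=bh-R=\mathbb E_P[(b-f_s)\psi]$ is convex, has $bL$-Lipschitz gradient, and satisfies $B_H\le bB_h$. Since $W=b(\nabla h(w')-\nabla h(u))-(\nabla H(w)-\nabla H(u))$,
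$$\|W\|^2\le4b^2L\big[B_h(u,w')+B_h(u,w)\big]\le\tfrac a4\big[B_h(u,w')+B_h(u,w)\big].$$

We have $\|x_{i+1}\|^2\le\|(1-\gamma)x_i-W\|^2+2\|x_{i+1}\|\|e_i\|$ and $2(1-\gamma)\ge1$. Therefore
$$\|x_{i+1}\|^2\le\|x_i\|^2-2(1-\gamma)\Big[\big(b-\tfrac a4\big)B_h(u,w')-\big(b-\tfrac{3a}4\big)B_h(u,w)\Big]+8bN\|e_i\| .$$

**Summation.** Put $Y_j=2(1-\gamma)(b-a/4)\sum_{i<N}\mathbb EB_h(u_i,w_i^j)$. Summing the last inequality over $i$ gives
$$\mathbb E\|w_N^{j+1}-u_N\|^2+Y_{j+1}\le\Big(1-\frac1{2\kappa}\Big)Y_j+8bN^2\delta .$$
Since $\|w_i^0-u_i\|\le N$, we have $Y_0\le bLN^3\le N^3$. Using $b\le\kappa$, we conclude that
$$\mathbb E\|w^t_N-u_N\|^2\le N^3e^{-t/(2\kappa)}+16\kappa^2N^2\delta .$$

Condition on $s$ and $Z_0,\dots,Z_{N-2}$. Then $u_N$ and $w_N^t$ are Gaussian with covariance $\nu^2I$, and their means differ by $w_N^t-u_N$. Their laws are thus within total variation distance $\|w_N^t-u_N\|/\nu$. Finally, $\mathbb E\,Q_s(\mathrm{dec}(w_N^t))\le\mu_{t\ell}$, because for fixed noise $w_N^t$ depends only on $s_{\le t\ell}$. The theorem follows. ∎

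## C. Exponential Separation

Constants in this appendix may depend on $q$ and $\epsilon$. Let $V$ be uniform on $[-1/2,1/2]$, and let $g$ be a standard Gaussian. For integers $i\ge1$ and real $r\ge0$, define
$$\Lambda_i(\beta)=\mathbb P\big(\mathrm{dist}(\beta+V,q\mathbb Z)<i/2\big),\qquad h_i(r)=\mathbb E\,\Lambda_i(qrg).$$

Given $x$, the number $a_s$ is uniform modulo $1$. So $\Lambda_i(\langle w-s,x\rangle)$ is the conditional probability that one of the $i$ integers nearest to $a_w$ is congruent to $y_s$.

The function $\Lambda_1$ is the $q$-periodization of $(1-|\beta|)_+$. Its Fourier coefficients are $\hat\Lambda_0=1/q$ and $\hat\Lambda_l=q\sin^2(\pi l/q)/(\pi l)^2$. They are nonnegative and sum to $1$, and
$$h_1(r)=\sum_{l\in\mathbb Z}\hat\Lambda_l\,e^{-2\pi^2l^2r^2}. \tag{7}$$

### C.1. Proof of Lemma 1

Let $P$ generate the features as $\mathcal D_s$ does, with $y$ uniform and independent of them. A query almost surely determines $(J,x,z,y)$. Then
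$$f_s=1+(1-\eta)\Delta_s\in[\eta,q],\qquad\Delta_s=q\,\mathbf 1\{y=y_s\}-1 .$$
Define $f_s^j=1+(1-\eta)\Delta_s\mathbf 1\{J\le j+\ell\}$. It depends only on $s_{\le j+\ell}$.

Write $\langle\cdot,\cdot\rangle_i$ for the inner product conditional on $J=i$. If $s_{\le i}$ and $s'_{\le i}$ differ in $D$ places, then by (7),
$$0\le\langle\Delta_s,\Delta_{s'}\rangle_i=q\,h_1(\sqrt D)-1\le q\,e^{-2\pi^2D}.$$

Fix $s_{\le j}$ and $i>j+\ell$, and let $(s_{j+1},\dots,s_i)$ range over its $2^{i-j}$ values. The Gram matrix of the functions $\Delta_s$ has row sums, and hence norm, at most $q(1+e^{-2\pi^2})^{i-j}$. Thus
$$\mathbb E\big[\langle\varphi,\Delta_s\rangle_i^2\,\big|\,s_{\le j}\big]\le q\Big(\frac{1+e^{-2\pi^2}}2\Big)^{i-j}\|\varphi\|_i^2\le q\,e^{-\ell/2}\|\varphi\|_i^2 .$$
Averaging over $i$ and applying Jensen's inequality gives (1).

To bound $\mu_j$, take $\varphi=M(\rho_s(\Phi),r)\in[0,1]$, which is fixed given $s_{\le j}$. The function $f_s^j$ is a probability density under which the class is uniform whenever $J>j+\ell$. So $\langle\varphi,f_s^j\rangle\le(j+\ell)/m+H_q/q$. By (1), replacing $f_s^j$ with $f_s$ adds at most $\delta$ on average. ∎

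### C.2. Proof of Theorem 3, Part 2, and Corollary 1

Choose $q\ge3$ with $H_q/q\le\epsilon/4$. We take $c\le1$. Since $d/\zeta\ge1$, we may assume $\sqrt{\eta m}\ge\ln m$. Set
$$\ell=\lceil\sqrt{\eta m}\rceil,\qquad t=\lfloor\epsilon m/(4\ell)\rfloor-1 .$$
For large $m$, Lemma 1 gives $\mu_{t\ell}\le3\epsilon/4$. Also, $\kappa=q/\eta\le qm$ and $t/\kappa=\Omega(\sqrt{\eta m})$.

Theorem 1 now gives $\zeta\le O(\sqrt{md})\,e^{-c\sqrt{\eta m}}$ for a suitable $c$, which proves part 2. Theorem 2 with the same $\ell$ and $t$ proves Corollary 1. ∎

### C.3. Proof of Lemma 2

**An idealized objective.** Let $\bar F(w)$ be the expected metric when the documents are all the integers, sorted by distance from $a_w$ without smoothing. We have
$$M=\sum_{i\le k}\omega_i\,\mathbf 1\{\text{one of the top } i\text{ documents is relevant}\},$$
where $\omega_i=1/i-1/(i+1)$ for $i<k$ and $\omega_k=1/k$. These weights sum to $1$, and $\omega_1\ge1/2$. With $h=\sum_i\omega_ih_i$ and $r_j=\|(w-s)_{\le j}\|$,
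$$\bar F(w)=\frac{1-\eta}m\sum_{j=1}^mh(r_j)+\eta H_{\min(k,q)}/q .$$

Each $h_i$ is nonincreasing. To see this, let $\pi_\tau$ be the density of $\mathcal N(0,\tau)$ wrapped on $\mathbb R/q\mathbb Z$. Both $\Lambda_i$ and $\pi_\tau$ are even and nonincreasing on $[0,q/2]$. For $\Lambda_i$ this holds because it is the overlap length of two arcs, and for $\pi_\tau$ it follows from the Jacobi triple product. The heat equation then gives
$$\partial_\tau\int\Lambda_i\pi_\tau=-\tfrac12\int\Lambda_i'\pi_\tau'\le0 .$$
Keeping only $h_1$, and only the terms $l=\pm1$ in (7), we get
$$-rh'(r)\ge4\pi^2\hat\Lambda_1r^2e^{-2\pi^2r^2}\qquad(r>0).$$

Put $r_0=\epsilon/(2q)$ and $w_\lambda=s+\lambda(w-s)$. There are two cases.

- If $\|w-s\|<r_0$, then $\bar F(w)\ge Q^*-\epsilon/2$, because $h(r)\ge h_1(r)\ge1-qr$.
- Otherwise, the first $j\ge1$ with $r_j\ge r_0$ satisfies $r_j^2\le r_0^2+1\le2$. Hence, for some constant $c_1>0$,
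$$-\frac{d}{d\lambda}\bar F(w_\lambda)\Big|_{\lambda=1}\ge\frac{2c_1}m . \tag{8}$$

**Comparing values.** Let $\Gamma\in[-1,1]$ be the metric of the actual smoothed ranking minus that of the idealized ranking. The scores of documents $p\ne p'$ differ by $|p-p'|\,|a_w-(p+p')/2|$. Suppose that
$$|a_w|\le m-q,\qquad\mathrm{dist}(a_w,\tfrac12\mathbb Z)\ge\sqrt\sigma,\qquad\|Z\|_\infty<\frac1{2\sqrt\sigma}.$$
Then the two rankings agree in their first $q$ positions. These positions contain a relevant document, so $\Gamma=0$.

The number $a_w$ is uniform modulo $1$. Given $J$, the number $a_w-U$ is a centered Gaussian with variance at most $2q^2m$. Therefore $\mathbb P(\Gamma\ne0)=O(m^{-3})$. The same argument without smoothing gives $|Q_s(w)-\bar F(w)|=O(m^{-3})$. This settles the first case.

**Comparing derivatives.** Let $A=a_s-U$ and $Y=\langle w-s,x\rangle$. Then $\Gamma$ is a fixed function of $(A,Y)$ and of randomness independent of $(J,A,Y)$. Replacing $w$ with $w_\lambda$ replaces $Y$ with $\lambda Y$.

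Condition on $J$. If $Y\equiv0$, nothing depends on $\lambda$. Otherwise $(A,Y)$ is a centered Gaussian pair, and its correlation $\varrho$ satisfies $\varrho^2\le\|s\|^2/(\|s\|^2+m)\le1/2$. Let $\bar A$ and $\bar Y$ be the standardized variables. The logarithmic derivative of the density of $(A,\lambda Y)$ at $\lambda=1$ is
$$S=-1+\frac{\bar Y^2-\varrho\bar A\bar Y}{1-\varrho^2},\qquad\mathbb ES^2=O(1).$$
Set $S=0$ when $Y\equiv0$. By Cauchy–Schwarz,
$$\Big|\frac d{d\lambda}(F_s-\bar F)(w_\lambda)\Big|_{\lambda=1}\Big|=|\mathbb E[\Gamma S]|=O(m^{-3/2}).$$
Together with (8), this gives $\langle\nabla F_s(w),s-w\rangle\ge c_1/m$ for large $m$. ∎

### C.4. Proof of Theorem 3, Part 1

The Gaussian smoothing of a $[0,1]$-valued function has Hessian norm at most $\sigma^{-2}$. So $\nabla F_s$ is $L_0$-Lipschitz.

Let $D_i=w_{i+1}-w_i$ and $e_i=\hat g_i-\nabla F_s(w_i)$. The projection in (3) satisfies
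$$\langle\hat g_i-L_0D_i,\;w-w_{i+1}\rangle\le0\qquad\text{for all }w\in[0,1]^m. \tag{9}$$
Taking $w=w_i$ and using smoothness,
$$F_s(w_{i+1})-F_s(w_i)\ge\tfrac{L_0}2\|D_i\|^2-\|e_i\|\|D_i\|\ge\tfrac{L_0}4\|D_i\|^2-\|e_i\|^2/L_0 .$$
Since $0\le F_s\le1$, a uniformly random $i<N$ satisfies
$$\mathbb E\,L_0^2\|D_i\|^2\le4L_0/N+4m^{-4}\le8m^{-4}.$$

Taking $w=s$ in (9) and using smoothness again,
$$\langle\nabla F_s(w_{i+1}),s-w_{i+1}\rangle\le\sqrt m\,\big(2L_0\|D_i\|+\|e_i\|\big).$$
The right-hand side has expectation at most $7m^{-3/2}$. By Markov's inequality, it is below $c_1/m$ with probability $1-O(m^{-1/2})$. Lemma 2 completes the proof. ∎

### C.5. Proof of Theorem 3, Part 3

We relax the choice of $s$ to an approximate flow in the tree of its prefixes. Set
$$\ell=\max\{1,\lceil\sqrt{\eta m}\rceil\},\quad B=\lceil m/\ell\rceil,\quad\lambda=1-3\eta,\quad\gamma=\frac{\lambda^B}{60B^22^{\ell+1}},\quad\zeta=\frac{\lambda^B}{60m}.$$

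The nodes at depth $i\le B$ are the binary strings $\nu$ of length $j_i=\min(i\ell,m)$. Assign to them unit vectors $e_\nu$ whose pairwise inner products are at most $\gamma$ in absolute value. Normalized random sign vectors in dimension $O(m/\gamma^2)$ have this property with positive probability.

**Domain.** For $u=(u_1,\dots,u_B)$ and a node $\nu$ at depth $i\ge1$, put $X_\nu=\langle u_i,e_\nu\rangle$. Put $X_{\rm root}=1$. Let $\mathcal U$ be the convex set given by
$$\|u_i\|\le1,\qquad\sum_{\nu\text{ at depth }i}(X_\nu-\gamma)_+\le1,\qquad\sum_{\nu'\text{ child of }\nu}X_{\nu'}\ge X_\nu-(2^\ell+1)\gamma,$$
for all $1\le i\le B$ and all internal nodes $\nu$. It contains the point $u^s$ whose $i$-th component is the vector assigned to $s_{\le j_i}$.

**Loss.** If $J=j_i$ for some $i$, let
$$\psi(u,\xi)=\lambda^i\sum_{\nu\text{ at depth }i}(X_\nu-\gamma)_+\,\mathbf 1\{y_\nu\ne y\},$$
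where $y_\nu$ is the class predicted by any secret that extends $\nu$. For other values of $J$, let $\psi=0$. This loss is convex and takes values in $[0,1]$. The decoder picks a leaf $\nu$ with the largest $X_\nu$ and returns the linear ranker with $w=\nu$.

**Gap.** Given $J=j_i$, the correct node errs with probability $p_0=\eta(1-1/q)$. By (7), every other node at depth $i$ errs with probability at least $1-1/q-e^{-2\pi^2}\ge1/2$.

Let $A_i=1-X_\nu$ for the correct node $\nu$ at depth $i$. Let $W_i$ be the sum of $(X_\nu-\gamma)_+$ over the other nodes at that depth. The flow constraint gives $A_i\le A_{i-1}+W_i+2^{\ell+1}\gamma$, and so
$$A_i\le W_1+\dots+W_i+B2^{\ell+1}\gamma .$$
We also have $p_0\sum_{l<B}\lambda^l\le1/3$. Hence
$$m\big(R_s(u)-R_s(u^s)\big)\ge\sum_i\lambda^i\Big(\frac{W_i}2-p_0A_i\Big)\ge\frac{\lambda^B}6\sum_iW_i-B^22^{\ell+1}\gamma .$$

If $u$ is a $\zeta$-minimizer, it follows that $\sum_iW_i\le1/5$. The correct leaf then has $X_\nu\ge1-1/5-1/60$, and every other leaf has $X_\nu\le1/5+\gamma$. So the decoder recovers $s$, and $Q_s(s)\ge Q^*-\epsilon$ by Lemma 2.

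Finally, $d=O(Bm/\gamma^2)$ and $\lambda^{-B}\le e^{6\eta B}\le e^{6\sqrt{\eta m}+6}$. This gives the stated bound on $d/\zeta$. ∎

## D. Proof of Theorem 4

Let $\ell$ be large, and put $T=\ell^3$ and $K=\sqrt{2\ell\ln\ell}$. Under $P$, the blocks $x_1,\dots,x_T\in\{0,1\}^\ell$ and the label $y\in\{\pm1\}$ are independent and uniform. The secret consists of $s_1,\dots,s_T\in\{0,1\}^\ell$. Put
$$X_i=\langle s_i,x_i\rangle,\qquad\chi_i=(-1)^{X_i},\qquad I_i=\mathbf 1\big\{\big|X_i-\|s_i\|_1/2\big|\le K\big\},\qquad O_i=1-I_i .$$
By Hoeffding's inequality, $P(O_i=1)\le2\ell^{-4}$ for $i\le T$. We use the conventions $\chi_0=1$, $O_{T+1}=1$ and $I_{<i}=I_1\cdots I_{i-1}$, with empty products equal to $1$.

### D.1. The Halfspace

Let $i^*\in\{0,\dots,T\}$ be the smallest index with $O_{i^*+1}=1$. The clean label is $y^*(x)=\chi_{i^*}$.

At most $2K+1$ integers $X_i$ satisfy $I_i=1$. Let $p_i(X_i)$ be a polynomial of degree at most $2K$ that equals $\chi_i$ at these integers. Let $z_i(X_i)$ be the product of $(X_i-j)^2$ over the same integers $j$. Put $p_0=z_{T+1}=1$. For large enough $W$,
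$$y^*(x)=\mathrm{sign}\sum_{i=0}^TW^{-i}p_iz_{i+1}.$$
Indeed, the terms with $i<i^*$ vanish, term $i^*$ is nonzero with sign $\chi_{i^*}$, and it dominates all later terms.

Let $\phi(x)$ list the monomials of degree at most $6K+2$ in each pair of consecutive blocks. Then $\phi(x)$ determines $x$, and $y^*$ is a halfspace in $\phi(x)$. The number of features is at most
$$T(2\ell+1)^{6K+2}=\exp\big(O(\sqrt\ell\log^{3/2}\ell)\big).$$
Given $m$, we can therefore take $\ell=\Theta(\log^2m/(\log\log m)^3)$ and pad $\phi$ with zeros.

### D.2. Removing Low Frequencies

We will reweight the distribution of $x$ so that the truncation of $\chi_i$ does not reveal $s_i$.

Fix a block and drop its index. Regard $g(X)=I(X)\chi(X)$ as a finitely supported function on $\mathbb Z$. Its Fourier transform $\hat g(\omega)=\sum_Xg(X)e^{-\mathrm i\omega X}$ is an alternating geometric sum. So $|\hat g|\le2K+1$, and $|\hat g(\omega)|\le1/\cos(\omega/2)$ for $|\omega|<\pi$. The low-frequency part
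$$\bar g(X)=\frac1{2\pi}\int_{|\omega|\le1/4}\hat g(\omega)e^{\mathrm i\omega X}d\omega$$
is real and satisfies $|\bar g|\le1/12$. Define three functions of $(X,y)$:
$$\beta=I\,(1+y\chi)(1-y\bar g),\qquad e=-O\,(1+y\chi)\,y\bar g,\qquad\Delta=\beta+e-I=y(g-\bar g)-\chi\bar g .$$
Then $|e|\le1/6$ and $|\Delta|\le7/6$.

**Lemma 3.** *For every function $\varphi(x,y)$ of one block and the label, and a uniform block secret $s$,*
$$\big(\mathbb E_s\langle\varphi,\Delta\rangle^2\big)^{1/2}\le(4K+2)\cos^\ell(1/16)\,\|\varphi\| .$$

*Proof.* Fix $y$. Multiplication by $\chi$ shifts frequencies by $\pi$. Hence
$$\Delta(X)=\frac1{2\pi}\int_{1/4\le|\omega|\le\pi}c_s(\omega)e^{\mathrm i\omega X}d\omega,\qquad|c_s|\le4K+2 .$$
For fixed $\omega$, consider the $2^\ell$ functions $e^{\mathrm i\omega\langle s,x\rangle}$. Their Gram matrix is the $\ell$-th tensor power of a $2\times2$ matrix of norm $1+\cos(\omega/2)=2\cos^2(\omega/4)$. So
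$$\mathbb E_s\big|\mathbb E_x\,\varphi\,e^{\mathrm i\omega\langle s,x\rangle}\big|^2\le\cos^{2\ell}(\omega/4)\,\mathbb E_x\varphi^2 .$$
Apply Minkowski's inequality in $\omega$, and then average over $y$. ∎

### D.3. The Distribution

Put $\beta_0=1+y$ and $\Delta_0=y$. Define $S_T=1$, and $S_i=O_{i+1}+e_{i+1}S_{i+1}$ for $i<T$. Then $S_i=0$ if $O_{i+1}=0$, and $|S_i-1|\le1/5$ otherwise. Let
$$A(x,y)=\sum_{i=0}^TI_{<i}\,\beta_i\,S_i .$$

Only the term $i=i^*$ can be nonzero. It vanishes if $y\ne y^*(x)$. If $y=y^*(x)$, it lies between $2\cdot\frac{11}{12}\cdot\frac45$ and $2\cdot\frac{13}{12}\cdot\frac65$, and hence in $[1,3]$. In particular, $\bar A=\mathbb E_PA\in[1/2,3/2]$.

Let $(\mathsf N\varphi)(x,y)=(1-\eta)\varphi(x,y)+\eta\varphi(x,-y)$, and set
$$f_s=\mathsf NA/\bar A\in[2\eta/3,\,6].$$
Under this density, the label is $y^*(x)$ flipped with probability exactly $\eta$. So these distributions belong to the family of Theorem 4.

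Now substitute $\beta_0=\Delta_0+1$, and $\beta_i=\Delta_i+I_i-e_i$ for $i\ge1$. By the recursion for $S_i$, the terms without $\Delta$ add up to $\sum_{i=0}^TI_1\cdots I_i\,O_{i+1}=1$. Therefore
$$A=1+\sum_{i=0}^TI_{<i}\,\Delta_i\,S_i . \tag{10}$$

### D.4. Limited Look-Ahead

Fix $j\le T-\ell$. We obtain a function $A^j$ from (10) in two steps.

First, drop the terms with $i>j$. In such a term, the factor $I_{<i}S_i$ does not involve $s_i$ and is at most $6/5$ in absolute value. Condition on the other secrets and apply Lemma 3 to $\mathbb E_P[\varphi I_{<i}S_i\mid x_i,y]$. This bounds the root mean square of the inner product of the term with $\varphi$ by $\frac65(4K+2)\cos^\ell(1/16)\|\varphi\|$.

Second, in each term with $i\le j$, expand the recursion for $S_i$ and drop the remainder $e_{i+1}\cdots e_{j+\ell}S_{j+\ell}$. This remainder is at most $\frac65\,6^{-\ell}$ in absolute value.

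The resulting function $A^j$ depends only on $s_{\le j+\ell}$. There are $T+1$ terms, so
$$\mathbb E\big[\langle\varphi,A-A^j\rangle^2\,\big|\,s_{\le j}\big]\le\delta_0^2\|\varphi\|^2,\qquad\delta_0=e^{-\Omega(\ell)}. \tag{11}$$

Let $\bar A^j$ be $\mathbb E_PA^j$ clipped to $[1/2,3/2]$, and put $f_s^j=\mathsf NA^j/\bar A^j$. The operator $\mathsf N$ is a self-adjoint contraction, and
$$\langle\varphi,f_s-f_s^j\rangle=\frac{\langle\mathsf N\varphi,A-A^j\rangle}{\bar A^j}+\langle\varphi,\mathsf NA\rangle\Big(\frac1{\bar A}-\frac1{\bar A^j}\Big).$$
Apply (11) to $\mathsf N\varphi$ and to the constant function $1$. This gives (1) with $\delta=14\delta_0$. So the family is a noisy staircase with $b=6$ and $\kappa=9/\eta$.

### D.5. Completing the Proof

A classifier $h(x)\in\{\pm1\}$ has accuracy $\frac12+\frac12\langle yh,f_s\rangle$, and $\langle yh,1\rangle=0$. Term $i$ of $A^j-1$ is bounded by a constant and vanishes unless $O_{i+1}=1$. Hence
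$$|\langle yh,f_s^j\rangle|=O\big((j+1)\ell^{-4}\big).$$
By (1) with $j=\ell^2$, we get $\mu_{\ell^2}\le1/2+o(1)$.

Theorem 1 with $t=\ell$ and $v=1/2+\epsilon$ now gives $\zeta\le\sqrt d\,e^{-\Omega(\ell)}$. Thus $d/\zeta\ge e^{\Omega(\ell)}$, and the choice of $\ell$ in Appendix D.1 proves the theorem. ∎
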